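\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\hb}{{\hat\beta}}
\newcommand{\dl}{\underline{d}}
\newcommand{\du}{\overline{d}}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\sign}{\mathrm{sign}}
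\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\norm}[1]{\|#1\|}

\title{Self-Tuned Nadaraya-Watson Interpolators Overfit Benignly\\ at Almost Every Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Nadaraya-Watson interpolator (Shepard's method) weights each training point by its distance to the power $-\beta$. For inputs with a density in $\R^d$, benign overfitting occurs at the single value $\beta=d$, between a catastrophic and a tempered regime. We determine when a benign exponent exists for a general distribution, and show how to find it. With $m$ samples, take $\beta=\log m/\log(1/r)$, where $r$ is the distance from the query to its nearest neighbor. We prove that this rule overfits benignly for \emph{every} distribution that gives no mass to zero-dimensional sets, except at sample sizes $m\approx 2^j$, $j\in J$, for a set $J$ with $\sum_{j\in J}1/j<\infty$. The result is exact: for every such $J$, some distribution defeats all exponents simultaneously at those sample sizes. There are no exceptions on manifolds or their mixtures, the rule is benign whenever an oracle choice of exponent is, and on regular data it converges faster than the rule that uses the true dimension. We also identify the price of a fixed exponent above the local dimension $s$: on average over sample sizes, the test cross-entropy is exactly $\beta/s$ times the optimal one.
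\end{abstract}

\section{Introduction}

A predictor that fits noisy labels perfectly may nevertheless converge to the Bayes predictor. This is called benign overfitting \citep{bartlett2020benign}, in contrast with tempered overfitting, whose cost vanishes with the noise level, and catastrophic overfitting, whose cost does not \citep{mallinar2022benign}. Many examples of benign overfitting require a precise match between the learning rule and the data distribution. It is therefore important to know whether the phenomenon survives when almost nothing is assumed about the data.

We study this question for the Nadaraya-Watson (NW) estimator with a power kernel \citep{nadaraya1964,watson1964,shepard1968}. Given a sample $S=(\bx_i,y_i)_{i=1}^m\subset\R^d\times\{\pm1\}$ and an exponent $\beta$, it predicts
\begin{equation}\label{eq:nw}
\hat\eta_\beta(\bx):=\frac{\sum_{i=1}^m y_i\norm{\bx-\bx_i}^{-\beta}}{\sum_{i=1}^m\norm{\bx-\bx_i}^{-\beta}}~,
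\qquad \hat h_\beta(\bx):=\sign(\hat\eta_\beta(\bx))~,
\end{equation}
with $\hat\eta_\beta(\bx_i):=y_i$. For inputs with a density, the role of $\beta$ is known.

\begin{theorem}[\citealp{devroye1998hilbert,barzilai2025beyond}; informal]\label{thm:known}
Suppose the inputs have a density on $\R^d$ and the labels are flipped at random. Under mild regularity conditions, $\hat h_\beta$ overfits benignly if $\beta=d$, is tempered but inconsistent if $\beta>d$, and can overfit catastrophically if $\beta<d$.
\end{theorem}

Thus exactly one exponent works. Since real data rarely have a density, \citet{barzilai2025beyond} conjectured that for data on a manifold the right exponent is the intrinsic dimension. Noting that this dimension is unknown, they suggested erring upwards and accepting tempered overfitting.

This leaves a basic question open. A general distribution need not lie on a manifold, and its apparent dimension may change from point to point and from scale to scale without ever converging. \emph{Is there always a benign regime between the catastrophic and the tempered one, and can it be located from the data?} Continuity in $\beta$ does not settle this. As $\beta$ grows, the weight could pass directly from the bulk of the sample to the nearest neighbor, without ever being spread over many nearby points.

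We answer both questions using the following \emph{self-tuned} exponent, defined for $m\ge2$:
\begin{equation}\label{eq:rule}
\hb(\bx):=\frac{\log m}{\ell(\bx)}~,\qquad\text{where $\ell(\bx)$ is }\log\frac{1}{\min_i\norm{\bx-\bx_i}}\text{ clipped to the interval }[1,m]~.
\end{equation}
It uses no labels and has no parameters. Clipping is inactive with high probability, and keeps $\hb$ positive and continuous. Consequently $\hat\eta_{\hb}$ is a continuous function that interpolates the sample. Call a set of sample sizes \emph{thin} if it is contained in $\bigcup_{j\in J}[2^j,2^{j+1})$ for some $J\subseteq\N$ with $\sum_{j\in J}1/j<\infty$. Such a $J$ has density zero.

\begin{theorem}[Main results, informal]
Consider distributions whose input marginal gives no mass to sets of Hausdorff dimension zero.
\begin{itemize}
\item (Benign overfitting) For every such distribution, $\hat\eta_{\hb}$ is consistent outside a thin set of sample sizes. On mixtures of manifolds of any positive dimensions, no exceptions are needed.
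\item (Optimal tuning) For any non-constant target with noisy labels, $\hat\eta_{\hb}$ is consistent along every sequence of sample sizes along which an oracle choice of exponent is consistent.
\item (Sharpness) For every thin set, there is such a distribution on which all exponents fail simultaneously along that set. If zero-dimensional sets may carry mass, all exponents can fail at all large sample sizes.
\item (Price of a fixed exponent) At almost every point where the local dimension exists and equals some $s<\beta$, the test cross-entropy, averaged over $\log m$, is exactly $\beta/s$ times the optimal one.
\end{itemize}
\end{theorem}

So the benign regime can disappear, but only along thin sets of sample sizes, and every thin set occurs. Whenever the regime exists, \eqref{eq:rule} finds it. Adaptation even brings a gain: on regular $s$-dimensional data, the self-tuned rule has clean classification error at most $\exp(-c\sqrt{\log m})$, whereas the true dimension and all of its over-estimates have error $\Omega(1/\log m)$.

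Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and the setting. Section~\ref{sec:benign} contains the guarantees for the self-tuned rule, Section~\ref{sec:lower} the matching impossibility result, and Section~\ref{sec:fixed} the analysis of fixed exponents. Section~\ref{sec:discuss} discusses what remains open. We sketch the arguments in the main text and give complete proofs in the appendices.

\section{Related work}\label{sec:related}

\paragraph{Nadaraya-Watson interpolators.}
The closest works are the two cited in Theorem~\ref{thm:known}. \citet{wang2022consistent} extended the consistency theorem to densities on a known Riemannian manifold, using its dimension and geodesic distance. \citet{mitra2021} proved that with $\beta=d$ the excess square loss is asymptotic to the noise variance divided by $\log m$. All of these results assume a density with respect to a volume measure of known dimension. Interpolation can also be combined with an explicit smoothing mechanism, such as a shrinking bandwidth or a restriction to $k$ neighbors. This gives consistency and even minimax rates \citep{belkin2018overfitting,belkin2019does,chhor2024benign}. Our subject is the untruncated estimator, in which the exponent alone has to control both bias and variance.

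\paragraph{Choosing the exponent.}
Letting the exponent depend on the query is an existing practical idea. \citet{lu2008adaptive} choose it from nearest neighbor distances, and \citet{jirina2013} classify using an estimated local scaling exponent. \citet{kuruc2026} adapt a shape parameter of Shepard's method for function approximation. Estimating local dimension by comparing the logarithm of the nearest neighbor distance with $\log m$ is also classical \citep{cutler1989}. We know of no distribution-free guarantee for the resulting predictors. Ours does not follow from consistency of a dimension estimate, since it holds when there is no dimension to estimate.

\paragraph{Universal consistency and intrinsic dimension.}
Nearest neighbor rules and kernel rules with a shrinking bandwidth are consistent for every distribution \citep{stone1977,devroye1980}, and can adapt to local dimension \citep{kpotufe2011,kpotufe2013}. Theorems~\ref{thm:main} and~\ref{thm:lower} identify the form that universal consistency takes for Shepard's method.

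\paragraph{Techniques.}
We use quantile representations of distances, as do \citet{barzilai2025beyond}, and our lower bound borrows their idea of a small class outvoted by a distant large one. Our key lemma is in the spirit of the growth lemmas of Wiman-Valiron theory, which hold outside sets of finite logarithmic measure \citep{hayman1974}. For fixed $\beta$, \eqref{eq:nw} is a randomly weighted average of the kind studied by \citet{breiman1965}. The Laplace transform formula for its squared weights, and their limit under regular variation, are known \citep{fuchs2001}. The identity and the inequality in Theorem~\ref{thm:fixed} require no regular variation.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
$B(\bx,r)$ is the closed Euclidean ball, logarithms are natural, and $\N=\{1,2,\dots\}$. We write $I_j$ for the set of integers in $[2^j,2^{j+1})$. The logarithmic average of a sequence is
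\[
\Av_M[a_m]:=\frac1{\log M}\sum_{m=1}^M\frac{a_m}{m}~.
\]
The letters $c,C$ denote positive constants that may change between occurrences.

\paragraph{Setting.}
The sample $S$ and a test pair $(\bx,y)$ are drawn independently from a Borel distribution on $\R^d\times\{\pm1\}$. Its input marginal is $\mu$, and $\eta(\bx):=\E[y\mid\bx]$ is an arbitrary measurable function. The lower and upper local dimensions of $\mu$ are
\[
\dl(\bx):=\liminf_{r\to0}\frac{\log\mu(B(\bx,r))}{\log r}~,\qquad
\du(\bx):=\limsup_{r\to0}\frac{\log\mu(B(\bx,r))}{\log r}~.
\]
When they agree, their common value is the local dimension. We make only the following standing assumption.

\begin{assumption}\label{ass}
$\dl(\bx)>0$ for $\mu$-almost every $\bx$.
\end{assumption}

Equivalently, $\mu$ gives no mass to Borel sets of Hausdorff dimension zero \citep[Chapter 10]{falconer1997}. In particular $\mu$ has no atoms, so the training inputs are almost surely distinct and interpolation is possible.

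\paragraph{Measuring overfitting.}
For an exponent $\beta$ that may depend on $\bx$ and $S$, the excess square loss is
\[
\Rcal_m(\beta):=\E_{S,\bx}\big[(\hat\eta_\beta(\bx)-\eta(\bx))^2\big]~.
\]
We call $\beta$ \emph{benign along} an infinite set $\Mcal\subseteq\N$ if $\Rcal_m(\beta)\to0$ as $m\to\infty$ in $\Mcal$. A mistake in sign forces $|\hat\eta_\beta-\eta|\geq|\eta|$, so the excess classification error of $\hat h_\beta$ is at most $\sqrt{\Rcal_m(\beta)}$.

In the \emph{label-flip model}, $\eta=(1-2p)f^*$ for a measurable target $f^*:\R^d\to\{\pm1\}$ and a noise level $p\in(0,0.49)$. The clean classification error then satisfies
\begin{equation}\label{eq:clean}
\Lcal_m(\beta):=\Pr_{S,\bx}\big[\hat h_\beta(\bx)\neq f^*(\bx)\big]\leq\frac{\Rcal_m(\beta)}{(1-2p)^2}~.
\end{equation}

\section{Benign overfitting}\label{sec:benign}

Our main result is the following.

\begin{theorem}\label{thm:main}
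For every distribution satisfying Assumption~\ref{ass}:
\begin{enumerate}
\item[(a)] There is a set $J\subset\N$ with $\sum_{j\in J}1/j<\infty$ such that $\hb$ is benign along $\N\setminus\bigcup_{j\in J}I_j$.
\item[(b)] One can take $J=\emptyset$ if
\begin{equation}\label{eq:diverge}
\int\norm{\bx-\bz}^{-\dl(\bx)}\,d\mu(\bz)=\infty\qquad\text{for $\mu$-almost every }\bx~.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose $0<\limsup_{r\to0}r^{-s}\mu(B(\bx,r))<\infty$ for some $s=s(\bx)>0$. Then $\dl(\bx)=s$, and the integral in \eqref{eq:diverge} diverges, since otherwise $r^{-s}\mu(B(\bx,r))\le\int_{B(\bx,r)}\norm{\bx-\bz}^{-s}d\mu(\bz)\to0$. By the density and differentiation theorems \citep[Theorems 6.2 and 2.12]{mattila1995}, this applies almost everywhere to any countable mixture whose $k$-th component has a density with respect to the Hausdorff measure $\mathcal{H}^{s_k}$, $s_k>0$, on a set of finite $\mathcal{H}^{s_k}$ measure. Part (b) therefore covers densities on $\R^d$, densities on unknown submanifolds, the Cantor distribution, and all their countable mixtures.
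\end{remark}

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
Fix $\bx$, and let $e^{-t(u)}$ be the radius of the ball around $\bx$ with mass $e^{-u}$. The nearest neighbor lies at $u=v\approx\log m$. With exponent $b$, the other points have total weight about $m$ times
\[
Z(b,v)=\int^{v}e^{b\,t(u)-u}\,du~.
\]
The choice $\hb\approx v/t(v)$ gives the nearest neighbor weight $m$, and gives all distant points together weight $\Ocal(m)$. The source of variance and the source of bias are thus balanced, and both are negligible when $Z(\hb,v)$ is large.

Call $v$ bad if $Z(v/t(v),v)\leq K$. To count bad values, define $b(v)>0$ by $Z(b(v),v)=K$. This function decreases in $v$, and differentiating its defining equation gives
\[
-b'(v)\geq\frac{e^{b(v)t(v)-v}}{K\,t(v)}~.
\]
At a bad $v$ we have $b(v)\geq v/t(v)$, so the numerator is at least $1$. Positive dimension means that $t(v)=\Ocal(v)$. Hence $b$ decreases at rate $\Omega(1/v)$ on the bad set. Since $b$ stays positive, $\int_{\mathrm{bad}}dv/v<\infty$. Appendix~\ref{app:main} gives the full proof.
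\end{proof}

The next result shows that, on each individual problem, the exceptional sample sizes are not an artifact of our rule. An \emph{oracle exponent} is any measurable function $\beta_m(\bx;\bx_1,\dots,\bx_m)\in[0,\infty)$. It may be designed with full knowledge of $\mu$, $f^*$ and $p$, but does not see which labels were flipped.

\begin{theorem}\label{thm:oracle}
Consider the label-flip model under Assumption~\ref{ass}, with $f^*$ not almost everywhere constant. If some oracle exponent is benign along $\Mcal$, then so is $\hb$. Moreover, $\hb$ is then benign along $\Mcal$ for every distribution with the same input marginal.
\end{theorem}

The reason is the balance described above. Exponents larger than $\hb$ put at least as much relative weight on the nearest neighbor, and smaller ones put a comparable weight on the wrong class. See Appendix~\ref{app:oracle}.

Finally, we compare self-tuning with knowing the dimension.

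\begin{theorem}\label{thm:rate}
In the label-flip model, suppose there are $s,a>0$ and $C_0\geq1$ such that for all $r\in(0,1]$ and all $\bx$ in the support of $\mu$,
\[
C_0^{-1}r^s\leq\mu(B(\bx,r))\leq C_0r^s~,\qquad
\mu\{\bz:f^*\text{ is not constant on }B(\bz,r)\}\leq C_0r^a~.
\]
Then there is $c>0$, depending on the distribution, such that for all large $m$,
\[
\Lcal_m(\hb)\leq\exp\big(-c\sqrt{\log m}\big)~,\qquad\text{whereas}\qquad
\inf_{\beta\geq s}\Lcal_m(\beta)\geq\frac{c}{\log m}~.
\]
\end{theorem}

The first bound is smaller than every negative power of $\log m$. At $\beta=s$, a single unusually close neighbor outvotes the entire sample with probability of order $1/\log m$. The self-tuned rule lowers its exponent in just that situation. The proof is in Appendix~\ref{app:rate}.

\section{When no exponent is benign}\label{sec:lower}

Neither the exceptional set in Theorem~\ref{thm:main} nor Assumption~\ref{ass} can be removed. This remains true if we only ask for correct classification and choose the exponent after seeing the labels.

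\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $J\subset\N$ with $\sum_{j\in J}1/j<\infty$, there are a compactly supported $\mu$ on $\R$, with local dimension $1/4$ at every point of its support, and a threshold function $f^*$ with positive margin, such that
\begin{equation}\label{eq:lower}
\Pr_{S,\bx}\big[\hat h_\beta(\bx)\neq f^*(\bx)\text{ for all }\beta\geq0\big]\geq c\,p
\end{equation}
for all $p\in(0,0.49)$ and all sufficiently large $m\in\bigcup_{j\in J}I_j$. There is also a non-atomic $\mu$, of dimension zero, for which \eqref{eq:lower} holds for all sufficiently large $m$.
\end{theorem}

Together with Theorem~\ref{thm:main} and \eqref{eq:clean}, this gives a characterization.

\begin{corollary}
An infinite set $\Mcal\subseteq\{2,3,\dots\}$ is thin if and only if there is a label-flip model satisfying Assumption~\ref{ass} in which $\liminf_{m\in\Mcal}\Lcal_m(\beta)>0$ for every data-dependent choice of exponent.
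\end{corollary}

In particular, even a distribution with one well-defined intrinsic dimension may admit no exponent that is consistent along all sample sizes.

\begin{proof}[Proof sketch of Theorem~\ref{thm:lower}]
Each class is supported on a Cantor set with $2^k$ intervals of length $2^{-t_k}$ at level $k$, and the negative class has small mass. Points that separate from the query at level $k$ carry total weight proportional to $m2^{\beta t_k-k}$. For $m\approx2^n$, the two ends of this profile balance at $\beta=n/t_n$. We arrange that the whole profile then has bounded sum. Any smaller exponent lets the distant positive class win, and any larger one lets a flipped nearest neighbor win. To achieve this at level $n$, we raise the ratio $t_n/n$ by $1/n$ relative to the previous such level. The dimension remains positive because these increments are summable. See Appendix~\ref{app:lower}.
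\end{proof}

\section{The price of a fixed exponent}\label{sec:fixed}

We now ask what is lost by over-estimating the dimension with a fixed $\beta$. For the cross-entropy the answer is an identity. The NW estimate of the class probability $\pi_y(\bx):=(1+y\eta(\bx))/2$ is
\[
\hat\pi_y(\bx):=\frac{1+\sum_{i:y_i=y}\norm{\bx-\bx_i}^{-\beta}}{2+\sum_{i}\norm{\bx-\bx_i}^{-\beta}}~.
\]
The pseudo-count does not affect interpolation, and keeps the loss finite when a class is absent from the sample. The test cross-entropy at $\bx$ and its optimal value are
\[
\CE_m(\bx):=\sum_{y=\pm1}\pi_y(\bx)\,\E_S\log\frac1{\hat\pi_y(\bx)}~,\qquad
H(\bx):=\sum_{y=\pm1}\pi_y(\bx)\log\frac1{\pi_y(\bx)}~.
\]

\begin{theorem}\label{thm:fixed}
Under Assumption~\ref{ass}, the following hold for $\mu$-almost every $\bx$ and every $\beta>\dl(\bx)$.
\begin{enumerate}
\item[(a)] If $\dl(\bx)=\du(\bx)=s$, then
\[
\lim_{M\to\infty}\Av_M[\CE_m(\bx)]=\frac{\beta}{s}\cdot H(\bx)~.
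\]
\item[(b)] Without any further condition,
\[
\limsup_{M\to\infty}\Av_M\big[\E_S(\hat\eta_\beta(\bx)-\eta(\bx))^2\big]\leq\Big(1-\frac{\dl(\bx)}{\beta}\Big)\big(1-\eta(\bx)^2\big)~.
\]
Equality holds if $r^{-s}\mu(B(\bx,r))$ has a finite positive limit as $r\to0$, for some $s$.
\end{enumerate}
\end{theorem}

The condition for equality holds almost everywhere for densities on smooth submanifolds. Hence, for the averaged square loss, manifolds are the \emph{worst case} among all distributions of the same dimension. In the label-flip model with $\dl=s<\beta$ almost everywhere, part (b), Fatou's lemma and \eqref{eq:clean} give
\[
\limsup_{M\to\infty}\Av_M[\Lcal_m(\beta)]\leq\frac{4p(1-p)}{(1-2p)^2}\Big(1-\frac s\beta\Big)~.
\]
Over-estimation is therefore tempered on average, at a cost that vanishes linearly as $\beta\downarrow s$. The average cannot be dropped, as Theorem~\ref{thm:lower} shows for $\beta$ slightly above $1/4$.

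\begin{proof}[Proof sketch of Theorem~\ref{thm:fixed}]
Let $D_m$ be the total weight of $m$ points. The weight of class $y$ behaves like $D_{\pi_ym}$, so the loss on that class is about $\E\log D_m-\E\log D_{\pi_ym}$. These differences telescope when summed against $1/m$, leaving $\log(1/\pi_y)\,\E\log D_M$. Since $D_M\approx M^{\beta/s}$, part (a) follows. For (b), a Laplace transform expresses the accumulated variance as an integral of $g(1-g)$ over scales, where $\beta g$ acts as a scale-dependent dimension. The dimension controls the mean of $g$, and by concavity any fluctuation around that mean can only help. See Appendix~\ref{app:fixed}.
\end{proof}

When the dimension does not vary with $\bx$, it follows that ordinary validation of one global exponent is also benign on average. Enumerate the positive rationals as $\beta_1,\beta_2,\dots$. For $m\geq2$, hold out $\lfloor\sqrt m\rfloor$ examples, let $\tilde\beta$ minimize the held-out square loss among the first $\lceil\log m\rceil$ exponents, and interpolate the \emph{entire} sample with $\tilde\beta$. For $m=1$ use any exponent.

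\begin{corollary}\label{cor:global}
If $\dl$ is almost everywhere equal to a positive constant, then $\Av_M[\Rcal_m(\tilde\beta)]\to0$.
\end{corollary}

\section{Discussion}\label{sec:discuss}

The benign regime of the NW interpolator does not depend on a density, a manifold, or even a well-defined dimension. It exists for every distribution of positive dimension at all but a thin set of sample sizes, and one nearest neighbor distance locates it. Thin sets are exactly those along which it can be absent.

The results are asymptotic, and the rate in Theorem~\ref{thm:rate} is slower than the polynomial rates available with a tuned bandwidth. We do not know the best rate attainable through the exponent alone. We also leave open whether manifolds are the exact worst case for the averaged classification error, as they are for the square loss.

\appendix

\section{Typical points and order statistics}\label{app:notation}

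Call $\bx$ \emph{typical} if it lies in the support of $\mu$, satisfies $0<\dl(\bx)\leq\du(\bx)\leq d$, and
\begin{equation}\label{eq:lebesgue}
\lim_{r\to0}\frac1{\mu(B(\bx,r))}\int_{B(\bx,r)}|\eta(\bz)-\eta(\bx)|\,d\mu(\bz)=0~.
\end{equation}
For any Borel probability measure on $\R^d$, both $\du\leq d$ \citep[Chapter 10]{falconer1997} and \eqref{eq:lebesgue} \citep[Chapter 2]{mattila1995} hold almost everywhere. Under Assumption~\ref{ass}, almost every point is therefore typical. Fix a typical $\bx$ and write $r_i:=\norm{\bx-\bx_i}$.

\begin{lemma}\label{lem:radial}
For every $\epsilon>0$ there is $\delta\in(0,1)$ such that every non-increasing $k:(0,\infty)\to[0,\infty)$ satisfies
\[
\int k(\norm{\bx-\bz})\,|\eta(\bz)-\eta(\bx)|\,d\mu(\bz)\leq\epsilon\int k(\norm{\bx-\bz})\,d\mu(\bz)+2k(\delta)~.
\]
\end{lemma}
\begin{proof}
Choose $\delta$ so that the average in \eqref{eq:lebesgue} is at most $\epsilon$ for $r\leq\delta$. By monotone limits the same holds for open balls. Write $k\leq(k-k(\delta))_++k(\delta)$. The superlevel sets of the first term correspond to balls around $\bx$ of radius at most $\delta$, so integrating over levels bounds its contribution by the first term of the claim. For the second, use $|\eta|\leq1$.
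\end{proof}

\paragraph{Quantiles.}
For $v\in(0,1)$ let $\rho(v):=\inf\{r:\mu(B(\bx,r))\geq v\}$, and set $t(u):=-\log\rho(e^{-u})$ for $u>0$. The function $t$ is finite, non-decreasing, and tends to infinity. Recall that $\rho(v)\leq r$ if and only if $v\leq\mu(B(\bx,r))$. Thus if $r^{b}\leq\mu(B(\bx,r))\leq r^{a}$ for all small $r$, then $a\,t(u)\leq u\leq b\,t(u)$ for all large $u$. Consequently,
\begin{equation}\label{eq:slope}
0<\dl(\bx)\leq\liminf_{u\to\infty}\frac u{t(u)}\leq\limsup_{u\to\infty}\frac u{t(u)}\leq d~.
\end{equation}
By the randomized probability integral transform, we can attach a standard exponential variable $E_i$ to each example so that $r_i=e^{-t(E_i)}$ almost surely. Here $E_i$ depends only on $r_i$ and on independent randomness. The triples $(\bx_i,y_i,E_i)$ are i.i.d., and $\E[y_i\mid\bx_i,E_i]=\eta(\bx_i)$.

\paragraph{The nearest neighbor.}
Let $L:=\max_iE_i$, attained at the index $i^*$ of a nearest neighbor. The density of $L$ is $me^{-u}(1-e^{-u})^{m-1}$. This expression is a binomial probability, so it is at most $1$. For $A>0$, the event $G_A:=\{|L-\log m|\leq A\}$ satisfies
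\begin{equation}\label{eq:G}
\Pr[G_A^c]\leq e^{-A}+\exp(-e^{A})\leq2e^{-A}~.
\end{equation}
For fixed $A$ and large $m$, \eqref{eq:slope} shows that on $G_A$ the clipping in \eqref{eq:rule} is inactive and
\begin{equation}\label{eq:hb}
\hb=\frac{\log m}{t(L)}\leq d+1~.
\end{equation}

\paragraph{The remaining points.}
Suppose the clipping is inactive and $L\geq1$. The weights $W_i:=r_i^{-\hb}$ satisfy $W_i\leq W_{i^*}=m$. Conditionally on $(L,i^*)$, the exponent is fixed and the other $m-1$ triples are i.i.d., each conditioned on $E_i<L$. Define
\[
\Lambda:=\int_0^Le^{\hb\,t(u)-u}\,du~,\qquad D:=\sum_{i\neq i^*}W_i~,\qquad\bar D:=\E[D\mid L,i^*]=\frac{(m-1)\Lambda}{1-e^{-L}}~.
\]
Then
\begin{equation}\label{eq:moments}
\frac{m\Lambda}2\leq\bar D\leq2m\Lambda~,\qquad\sum_{i\neq i^*}\E[W_i^2\mid L,i^*]\leq m\bar D~.
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

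Let $e_m(\bx):=\E_S(\hat\eta_{\hb}(\bx)-\eta(\bx))^2\in[0,4]$. We first show that the error is small unless $\Lambda$ is bounded.

\begin{lemma}\label{lem:reduce}
For every typical $\bx$ and $\epsilon>0$ there are $A,K>1$ such that, for all large $m$,
\[
e_m(\bx)\leq\epsilon+4\Pr\big[G_A\cap\{\Lambda\leq K\}\big]~.
\]
\end{lemma}
\begin{proof}
Choose $A>1$ with $2e^{-A}\leq\epsilon$, and take $\delta$ from Lemma~\ref{lem:radial}. Condition on a value of $(L,i^*)$ for which $G_A$ holds and $\Lambda>K$. With $N:=\sum_{i\neq i^*}W_i(y_i-\eta(\bx))$, we have
\[
|\hat\eta_{\hb}(\bx)-\eta(\bx)|\leq\frac{|N|+2m}{D+m}~.
\]
Apply Lemma~\ref{lem:radial} to $k(r)=\min\{r^{-\hb},m\}$, whose integral is $\Lambda+me^{-L}\leq\Lambda+e^A$. Using \eqref{eq:hb}, we obtain
\[
\frac{|\E N|}{\bar D}\leq\frac{\epsilon(\Lambda+e^A)+2\delta^{-d-1}}{\Lambda}\leq2\epsilon~,
\]
provided $K$ is large in terms of $\epsilon,A,\delta,d$. By \eqref{eq:moments}, $\mathrm{Var}(D)\leq m\bar D$, $\mathrm{Var}(N)\leq4m\bar D$, and $m/\bar D\leq2/K$. Chebyshev's inequality gives $\Pr[D<\bar D/2]\leq8/K$. Hence, conditionally,
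\[
\E|\hat\eta_{\hb}(\bx)-\eta(\bx)|\leq\frac{16}K+2\Big(2\epsilon+\sqrt{8/K}+\frac4K\Big)\leq5\epsilon
\]
for large $K$. The conditional squared error is then at most $10\epsilon$. Removing the conditioning and using \eqref{eq:G} gives $e_m(\bx)\leq14\epsilon+4\Pr[G_A\cap\{\Lambda\leq K\}]$. Replace $\epsilon$ by $\epsilon/14$.
\end{proof}

The following deterministic lemma limits how often $\Lambda$ can be bounded.

\begin{lemma}\label{lem:growth}
Let $u_0>0$, let $t:[u_0,\infty)\to[1,\infty)$ be non-decreasing, and put $Z(b,v):=\int_{u_0}^ve^{b\,t(u)-u}du$. For any $A,K>1$, the set
\[
\Bcal:=\Big\{v\geq u_0+1~:~Z\Big(\frac{v-A}{t(v)},v\Big)\leq K\Big\}
\]
satisfies $\int_\Bcal dv/t(v)<\infty$.
\end{lemma}
\begin{proof}
For $v>u_0$, the function $Z(\cdot,v)$ is continuous, strictly increasing and unbounded, and $Z(0,v)<1$. So there is a unique $b(v)>0$ with $Z(b(v),v)=K$. It is non-increasing in $v$, hence differentiable almost everywhere. Let $v<v'$ and $\Delta:=b(v)-b(v')\geq0$. Splitting the integral at $v$ and using the monotonicity of $t$,
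\[
K=Z(b(v'),v')\geq e^{-\Delta t(v)}K+(v'-v)\,e^{b(v')t(v)-v'}~.
\]
Since $1-e^{-z}\leq z$, this gives $Kt(v)\Delta\geq(v'-v)e^{b(v')t(v)-v'}$. Letting $v'\downarrow v$ at a point of differentiability,
\[
-b'(v)\geq\frac{e^{b(v)t(v)-v}}{K\,t(v)}~.
\]
If $v\in\Bcal$ then $b(v)\geq(v-A)/t(v)$, so the numerator is at least $e^{-A}$. Therefore
\[
\int_\Bcal\frac{dv}{t(v)}\leq Ke^A\int_{u_0+1}^\infty(-b'(v))\,dv\leq Ke^A\,b(u_0+1)~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\emph{One test point.} Fix a typical $\bx$ and $\epsilon>0$. Take $A,K$ from Lemma~\ref{lem:reduce}, choose $u_0$ with $t(u_0)\geq1$, and let $\Bcal$ be as in Lemma~\ref{lem:growth}. By \eqref{eq:slope}, $t(v)=\Ocal(v)$, so $\int_\Bcal dv/v<\infty$.

For large $m$, on $G_A$ we have $\hb\geq(L-A)/t(L)$, and thus $\Lambda\geq Z((L-A)/t(L),L)$. On this event $\Lambda\leq K$ implies $L\in\Bcal$. Put $\bar e_j(\bx):=\max_{m\in I_j}e_m(\bx)$. As the density of $L$ is at most $1$, for all large $j$ we get
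\[
\bar e_j(\bx)\leq\epsilon+4\,\mathrm{Leb}\big(\Bcal\cap[\,j\log2-A,\ (j+1)\log2+A\,]\big)~.
\]
These intervals have bounded overlap, and $1/j=\Ocal(1/v)$ for $v$ in the $j$-th one. Hence $\sum_j(\bar e_j(\bx)-\epsilon)_+/j<\infty$. Applying this with $\epsilon/2$ shows that the measurable function
\[
\Sigma_\epsilon(\bx):=\sum_{j\geq1}\frac{\one{\bar e_j(\bx)>\epsilon}}{j}
\]
is finite at every typical $\bx$, for every $\epsilon>0$.

\emph{Integrating over test points.} Choose $T$ with $\mu\{\Sigma_\epsilon>T\}\leq\epsilon$, and let $a_j:=\mu\{\bar e_j>\epsilon,\ \Sigma_\epsilon\leq T\}$. Then $\sum_ja_j/j\leq T$, and
\[
\max_{m\in I_j}\Rcal_m(\hb)\leq\int\bar e_j\,d\mu\leq5\epsilon+4a_j~.
\]
If the left-hand side exceeds $9\epsilon$, then $a_j>\epsilon$. The sum of $1/j$ over such $j$ is thus at most $T/\epsilon$.

\emph{One exceptional set.} We have shown that each $J_n:=\{j:\max_{m\in I_j}\Rcal_m(\hb)>1/n\}$ has a finite sum of reciprocals. Choose $j_n$ so that the sum over $J_n\cap[j_n,\infty)$ is at most $2^{-n}$, and let $J$ be the union of these tails. Then $\sum_{j\in J}1/j\leq1$. If $j\notin J$ and $j\geq j_n$, then $\Rcal_m(\hb)\leq1/n$ throughout $I_j$.
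\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix a typical $\bx$ at which the integral in \eqref{eq:diverge} diverges, and take $u_0$ as above. In quantile coordinates, divergence means that $Z(\dl(\bx),T)\to\infty$ as $T\to\infty$. By \eqref{eq:slope}, $\hb\geq\dl(\bx)-o(1)$ uniformly on $G_A$. Therefore, for every fixed $T$,
\[
\liminf_{m\to\infty}\,\inf_{G_A}\Lambda\geq Z(\dl(\bx),T)~.
\]
For any $A,K$, the event $G_A\cap\{\Lambda\leq K\}$ is thus empty for large $m$. Lemma~\ref{lem:reduce} gives $e_m(\bx)\to0$, and dominated convergence gives $\Rcal_m(\hb)\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

Write $w_i(b):=r_i^{-b}/\sum_lr_l^{-b}$ and $w_*(b):=\max_iw_i(b)$. Let $\phi(b)$ be the sum of $w_i(b)$ over indices with $f^*(\bx_i)\neq f^*(\bx)$. Given the query and the training inputs, the expected squared error of the oracle exponent $\beta$ is
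\[
4p(1-p)\sum_iw_i(\beta)^2+4(1-2p)^2\phi(\beta)^2~.
\]
Hence $w_*(\beta)\to0$ and $\phi(\beta)\to0$ in probability along $\Mcal$, jointly over $(\bx,S)$.

We claim that $w_*(\hb)\to0$ in the same sense. With probability tending to one, \eqref{eq:hb} holds, so that $\sum_ir_i^{-\hb}=m/w_*(\hb)$. Work on this event. If $\beta\geq\hb$, then $w_*(\hb)\leq w_*(\beta)$, because $1/w_*(b)=\sum_i(r_{i^*}/r_i)^b$ is non-increasing in $b$. If $\beta<\hb$, then $r^{-\beta}\leq1+r^{-\hb}$ for all $r>0$, so $\sum_ir_i^{-\beta}\leq2m/w_*(\hb)$. Also $r^{-\beta}\geq(1+r)^{-d-1}$. In this case,
\[
\phi(\beta)\geq\frac{w_*(\hb)}2\cdot\frac1m\sum_{i:f^*(\bx_i)\neq f^*(\bx)}(1+r_i)^{-d-1}~.
\]
Both classes have positive mass, so for each $\bx$ the last average converges almost surely to a positive number. The claim follows from the two cases.

The claim involves only the inputs. Now take any regression function $\eta$ and a point $\bx$ that is typical for it. On $G_A$, for large $m$, Jensen's inequality and \eqref{eq:moments} give
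\[
\E[w_*(\hb)\mid L]=\E\Big[\frac m{m+D}\,\Big|\,L\Big]\geq\frac1{1+2\Lambda}~.
\]
Lemma~\ref{lem:reduce} therefore yields $e_m(\bx)\leq\epsilon+4(1+2K)\,\E_Sw_*(\hb)$ for all large $m$, where $K$ depends on $\bx$ and $\epsilon$. By the claim, every subsequence of $\Mcal$ has a further subsequence along which $\E_Sw_*(\hb)\to0$ for almost every $\bx$. Along it $e_m\to0$ almost everywhere, and so $\Rcal_m(\hb)\to0$. This proves convergence along all of $\Mcal$. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

All constants below are uniform over $\bx$ in the support. The lower bound on the mass of unit balls implies that the support is bounded. The two mass bounds then give $\rho(v)^s=\Theta(v)$ on $(0,1)$, that is,
\begin{equation}\label{eq:regular}
|s\,t(u)-u|\leq C\qquad\text{for all }u>0~.
\end{equation}

\paragraph{Upper bound.}
Let $h:=\sqrt{\log m}$, and condition on a value of $(L,i^*)$ for which $G_h$ holds. By \eqref{eq:regular}, for large $m$ the clipping is inactive and $\hb=s(1+\Ocal(1/h))$. Thus $\hb\,t(u)-u=\Ocal(1)$ for $0<u\leq h$, and in particular $\Lambda\geq c_1h$.

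Distances above $e^{-\kappa h}$ correspond to $u\leq s\kappa h+C$. For a sufficiently small constant $\kappa>0$ and large $m$, they contribute at most $\Lambda/4$ to the integral defining $\Lambda$. Suppose that $f^*$ is constant on $B(\bx,e^{-\kappa h})$. Then
\[
V:=\sum_{i\neq i^*}W_i\,y_i\,f^*(\bx)\qquad\text{satisfies}\qquad\E V\geq(1-2p)\bar D/2~.
\]
The summands are independent and bounded by $m$ in absolute value, with total variance at most $m\bar D$. Misclassification requires $V\leq m$. Since $\bar D\geq c_1mh/2$, for large $m$ this is a deviation of at least $(1-2p)\bar D/4$. Bernstein's inequality bounds its probability by $\exp(-c\bar D/m)\leq e^{-c_2h}$. Adding the probabilities of $G_h^c$ and of the excluded test points,
\[
\Lcal_m(\hb)\leq e^{-c_2h}+2e^{-h}+C_0e^{-a\kappa h}~,
\]
which proves the upper bound.

\paragraph{Lower bound.}
Let $U_i:=r_i^{-s}$, so $1/(C_0v)\leq\Pr[U_i\geq v]\leq C_0/v$ for $v\geq1$. Then $\E\min\{U_i,m^2\}=\Ocal(\log m)$ and $\Pr[\max_iU_i>m^2]\leq C_0/m$. By Markov's inequality there is $C_1$ such that $\Pr[\sum_{l\neq i}U_l<C_1m\log m]\geq1/2$ for large $m$. Given its input, any label equals $-f^*(\bx)$ with probability at least $p$. Hence each of the $m$ disjoint events
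\[
\Big\{y_i=-f^*(\bx)~,\quad U_i\geq C_1m\log m>\sum_{l\neq i}U_l\Big\}
\]
has probability at least $p/(2C_0C_1m\log m)$. On the $i$-th event, $\sum_{l\neq i}(r_i/r_l)^\beta<1$ for all $\beta\geq s$, so $\hat h_\beta(\bx)=y_i\neq f^*(\bx)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The construction.}
Let $t_0=0$ and $t_{k+1}\geq t_k+2$, and put $\ell_k:=2^{-t_k}$. Starting from $[0,1]$ at level $0$, replace each level-$k$ interval by its two end subintervals of length $\ell_{k+1}$. The gap between them is at least $\ell_k/2$. Let $\nu$ give mass $2^{-k}$ to each level-$k$ interval, and let $\nu'$ be its translate to $[201,202]$. For a constant $C_*\geq1$ fixed below, define
\[
\theta:=10^{-6}/C_*~,\qquad\mu:=\theta\nu+(1-\theta)\nu'~,\qquad f^*(x):=\begin{cases}-1&x<100\\ 1&x\geq100~.\end{cases}
\]

\begin{lemma}\label{lem:fail}
There is an absolute $n_1$ such that the following holds. If $n\geq n_1$ and $b:=n/t_n$ satisfies
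\begin{equation}\label{eq:profile}
\sum_{k=0}^{n-1}2^{b\,t_k-k}\leq C_*~,
\end{equation}
then \eqref{eq:lower} holds for all $m\in I_{n-2}$, with $c=\theta^2/16$.
\end{lemma}
\begin{proof}
Note that $b\leq1/2$ and $1/4\leq m2^{-n}<1/2$. Fix $x$ in the support of $\nu$, and let $Q$ be its level-$n$ interval. The probability that $Q$ contains exactly one training input, and that this input is labeled $+1$, is
\[
p\,m\theta2^{-n}(1-\theta2^{-n})^{m-1}\geq p\theta/8~.
\]
Condition on this event. The other inputs are i.i.d.\ from $\mu$ conditioned on $Q^c$, a measure bounded by $2\mu$.

Let $T(\beta):=\sum_{i:x_i\in[0,1]\setminus Q}r_i^{-\beta}$. The points that share the level-$k$ interval of $x$ but not its level-$(k+1)$ interval have $\mu$-mass $\theta2^{-k-1}$, and lie at distance at least $\ell_k/2$. By \eqref{eq:profile},
\[
\E T(b)\leq2m\theta\sum_{k<n}2^{-k-1}\,2^{b(t_k+1)}\leq2\theta C_*m~.
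\]
So $T(b)\leq10^{-5}m$ with probability at least $3/4$. Next let $N_\pm$ count the inputs in $[201,202]$ with label $\pm1$. The mean of $N_+/1.01-N_-$ is at least
\[
(m-1)(1-\theta)(0.51/1.01-0.49)\geq0.014(m-1)~.
\]
By Hoeffding's inequality, $N_+/1.01-N_-\geq0.01m$ with probability at least $3/4$ once $n\geq n_1$. Suppose both bounds hold, which has conditional probability at least $1/2$.

\emph{Exponents $0\leq\beta\leq b$.} The inputs in $[201,202]$ are at distances between $200$ and $202$. Their signed vote is at least
\[
200^{-\beta}(N_+/1.01-N_-)\geq5\cdot10^{-5}m>T(b)\geq T(\beta)~.
\]
The point in $Q$ also votes $+1$, so $\hat h_\beta(x)=1$.

\emph{Exponents $\beta>b$.} Every input outside $Q$ has $r_i\geq\ell_{n-1}/2\geq\ell_n$. Therefore
\[
\sum_{i:x_i\notin Q}(\ell_n/r_i)^\beta\leq\sum_{i:x_i\notin Q}(\ell_n/r_i)^b\leq2^{-n}(T(b)+m)<1~.
\]
The point in $Q$ has weight at least $\ell_n^{-\beta}$, so it outvotes all others, and again $\hat h_\beta(x)=1$.

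Since $f^*(x)=-1$, all exponents fail at $x$ with probability at least $p\theta/16$. The test point lies in the support of $\nu$ with probability $\theta$.
\end{proof}

\paragraph{A prescribed thin set.}
Let $\Ncal$ consist of all integers $n\geq n_0$ that are squares or belong to $J+2$, where $n_0\geq1$ is so large that $\sum_{n\in\Ncal}1/n\leq1$. Let $\tau(k)$ be the largest element of $\Ncal\cup\{0\}$ not exceeding $k$, and define
\[
a_k:=1-\sum_{l\in\Ncal,\ l>k}\frac1l\in[0,1]~,\qquad t_k:=2k+\tau(k)(1+a_k)~.
\]
Then $t_0=0$ and $t_{k+1}\geq t_k+2$. Since $\Ncal$ contains all large squares, $\tau(k)/k\to1$, and so $t_k/k\to4$. A ball of radius $r\in[\ell_{k+1},\ell_k)$ centered in the support contains a level-$(k+1)$ interval and meets only one level-$k$ interval. Its mass is $\Theta(2^{-k})$, so the local dimension is $1/4$ throughout the support.

We verify \eqref{eq:profile} for $n\in\Ncal$. Here $b=1/(3+a_n)\geq1/4$. For $k<n$ put $i=\tau(k)$, and note that $a_k=a_i$. Then
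\[
k-b\,t_k=b\big[(k-i)(1+a_n)+i(a_n-a_i)\big]\geq\frac{k-i}4+\frac i4\sum_{l\in\Ncal\cap(i,n]}\frac1l~.
\]
If $i\geq n/4$, the last term is at least $|\Ncal\cap(i,n]|/16$. These cardinalities are distinct positive integers as $i$ varies in $\Ncal$. If $0<i<n/4$, then $\Ncal\cap(i,4i]$ contains at least $\sqrt i-1$ squares, and the last term is at least $(\sqrt i-1)/16$. Summing first over $k$ with $\tau(k)=i$, and then over $i$,
\[
\sum_{k<n}2^{b\,t_k-k}\leq\frac1{1-2^{-1/4}}\Big(1+\sum_{l\geq1}2^{-l/16}+\sum_{i\geq1}2^{-(\sqrt i-1)/16}\Big)=:C_*~.
\]
This is an absolute constant. Lemma~\ref{lem:fail} with $n=j+2$ proves the first assertion.

\paragraph{Dimension zero.}
Take $t_k=2k^2$. The measure is non-atomic, and its local dimension is $\lim k/t_k=0$. For every $n$ we have $b=1/(2n)$ and
\[
\sum_{k<n}2^{b\,t_k-k}=\sum_{k<n}2^{-k(n-k)/n}\leq2\sum_{k\geq0}2^{-k/2}\leq C_*~.
\]
So Lemma~\ref{lem:fail} applies to all large $n$. \qed

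\section{Proofs of Theorem~\ref{thm:fixed} and Corollary~\ref{cor:global}}\label{app:fixed}

Fix a typical $\bx$ and $\beta>\dl(\bx)$. In this appendix $W_i:=r_i^{-\beta}$, $D_m:=\sum_{i\leq m}W_i$, and $\gamma:=\dl(\bx)/\beta\in(0,1)$. The definition of $\dl$ gives $\E W_1^a<\infty$ for $0<a<\gamma$, and $\E W_1=\infty$. Let
\[
\psi(\lambda):=\E[1-e^{-\lambda W_1}]~,\qquad F_M(v):=\sum_{m=1}^M(1-v)^{m-1}=\frac{1-(1-v)^M}{v}\leq\min\Big\{M,\frac1v\Big\}~.
\]
The function $\psi$ is smooth, concave, and strictly increasing from $0$ to $1$ on $(0,\infty)$. It satisfies $\psi(\lambda)/\lambda\to\infty$ as $\lambda\to0$, and
\begin{equation}\label{eq:psi}
(1-e^{-1})\,\mu(B(\bx,\lambda^{1/\beta}))\leq\psi(\lambda)\leq\lambda^a\,\E W_1^a\qquad(0<a<\gamma)~.
\end{equation}

\subsection{Cross-entropy}

Suppose $\dl(\bx)=\du(\bx)=s$. By \eqref{eq:psi}, $\psi(\lambda)=\lambda^{\gamma+o(1)}$ as $\lambda\to0$. Fix a class $y$ with $\pi:=\pi_y(\bx)>0$, as other classes contribute nothing. Let $D_m^y$ be its total weight, and set $\psi_y(\lambda):=\E[(1-e^{-\lambda W_1})\one{y_1=y}]$. Lemma~\ref{lem:radial} gives $|\psi_y(\lambda)-\pi\psi(\lambda)|\leq\epsilon\psi(\lambda)+\lambda\delta^{-\beta}$. Hence $\psi_y/\psi\to\pi$ as $\lambda\to0$. This ratio is continuous and positive, and tends to $\Pr[y_1=y]>0$ at infinity. So $\psi/\psi_y$ is bounded.

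We have
\[
\log\frac1{\hat\pi_y(\bx)}=\log\frac{1+D_m}{1+D_m^y}+\log\frac{2+D_m}{1+D_m}~.
\]
The last term is bounded and tends to zero almost surely, so it does not affect the limit. By Frullani's integral and independence,
\[
\E\log\frac{1+D_m}{1+D_m^y}=\int_0^\infty e^{-\lambda}\big[(1-\psi_y(\lambda))^m-(1-\psi(\lambda))^m\big]\frac{d\lambda}\lambda~.
\]
Dividing by $m$ and summing,
\[
\sum_{m=1}^M\frac1m\E\log\frac{1+D_m}{1+D_m^y}=\int_0^\infty e^{-\lambda}\,\Phi_M(\lambda)\frac{d\lambda}\lambda~,\qquad\Phi_M(\lambda):=\int_{\psi_y(\lambda)}^{\psi(\lambda)}F_M(v)\,dv~.
\]
Note that $0\leq\Phi_M\leq\min\{\log(\psi/\psi_y),M\psi\}$. The range $\lambda>1$ thus contributes $\Ocal(1)$. Substituting $\lambda=M^{-z}$, the range $\lambda\leq1$ contributes
\[
\log M\int_0^\infty\exp(-M^{-z})\,\Phi_M(M^{-z})\,dz~.
\]
If $0<z<1/\gamma$, then $M\psi_y(M^{-z})\to\infty$. So $vF_M(v)\to1$ uniformly on the interval defining $\Phi_M$, and the integrand tends to $\log(1/\pi)$. If $z>1/\gamma$, then $M\psi(M^{-z})\to0$, and the integrand tends to zero. For $M\geq3$, \eqref{eq:psi} with $a=\gamma/2$ bounds the integrand by $C\min\{1,e^{1-\gamma z/2}\}$. By dominated convergence the integral tends to $\gamma^{-1}\log(1/\pi)$. Multiplying by $\pi$ and summing over classes proves part (a). \qed

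\subsection{Square loss}

\emph{Removing the bias.} Let $w_i:=W_i/D_m$. Given the inputs, the expected squared error is
\[
\sum_iw_i^2(1-\eta(\bx_i)^2)+\Big(\sum_iw_i(\eta(\bx_i)-\eta(\bx))\Big)^2~.
\]
This differs from $(1-\eta(\bx)^2)\sum_iw_i^2$ by at most $4\sum_iw_i|\eta(\bx_i)-\eta(\bx)|$. Apply Lemma~\ref{lem:radial} to $k_m(r):=m\,\E[r^{-\beta}/(r^{-\beta}+D_{m-1})]$, whose integral is $1$. This gives
\[
\E\sum_iw_i|\eta(\bx_i)-\eta(\bx)|\leq\epsilon+2k_m(\delta)~.
\]
For any $T>0$, some truncation of $W_1$ has mean above $2T$. By Hoeffding's inequality, $\Pr[D_{m-1}\leq Tm]$ decays exponentially in $m$. Therefore $\limsup_mk_m(\delta)\leq\delta^{-\beta}/T$ for every $T$, and $k_m(\delta)\to0$. The expected squared error is thus $(1-\eta(\bx)^2)V_m+o(1)$, where $V_m:=\E\sum_iw_i^2$.

\emph{The accumulated variance.} Let $q:=\psi-\lambda\psi'$. Then $0\leq q\leq\psi$ and $q'(\lambda)=\lambda\E[W_1^2e^{-\lambda W_1}]\geq0$. From $D_m^{-2}=\int_0^\infty\lambda e^{-\lambda D_m}d\lambda$ we get
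\[
V_m=m\int_0^\infty q'\,(1-\psi)^{m-1}d\lambda~,\qquad\text{so}\qquad\sum_{m=1}^M\frac{V_m}m=\int_0^\infty q'\,F_M(\psi)\,d\lambda~.
\]
For large $M$, define $\lambda_M\in(0,1)$ by $\psi(\lambda_M)=1/M$. The range $\lambda<\lambda_M$ contributes at most $Mq(\lambda_M)\leq1$, and the range $\lambda>1$ at most $1/\psi(1)$. In between, we use $0\leq1/v-F_M(v)\leq1/(Mv^2)$ to replace $F_M(\psi)$ by $1/\psi$. Integration by parts bounds the resulting error by
\[
\int_{\lambda_M}^1\frac{q'}{M\psi^2}\,d\lambda\leq\frac1{M\psi(1)}+\frac2M\int_{\lambda_M}^1\frac{\psi'}{\psi^2}\,d\lambda\leq3~.
\]
Let $g:=\lambda\psi'/\psi=1-q/\psi\in[0,1]$. Integrating $q'/\psi$ by parts, we conclude that
\begin{equation}\label{eq:variance}
\sum_{m=1}^M\frac{V_m}m=\int_{\lambda_M}^1g(1-g)\frac{d\lambda}\lambda+\Ocal(1)~,\qquad\text{while}\qquad P_M:=\int_{\lambda_M}^1g\,\frac{d\lambda}\lambda=\log(M\psi(1))~.
\end{equation}
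By Cauchy-Schwarz, the first integral is at most $P_M-P_M^2/\log(1/\lambda_M)$. By \eqref{eq:psi}, $\log(1/\lambda_M)\leq a^{-1}\log M+\Ocal(1)$ for each $a\in(0,\gamma)$. Hence $\limsup_M\Av_M[V_m]\leq1-\gamma$, as claimed.

\emph{Equality.} If $\mu(B(\bx,r))\sim c\,r^s$, then $s=\dl(\bx)$ and $\Pr[W_1\geq v]\sim c\,v^{-\gamma}$ as $v\to\infty$. Also $\Pr[W_1\geq v]\leq Cv^{-\gamma}$ for all $v>0$. By dominated convergence, as $\lambda\to0$,
\begin{align*}
\psi(\lambda)&=\int_0^\infty e^{-z}\Pr[W_1\geq z/\lambda]\,dz\sim c\,\Gamma(1-\gamma)\lambda^\gamma~,\\
q(\lambda)&=\int_0^\infty ze^{-z}\Pr[W_1\geq z/\lambda]\,dz\sim c\,\Gamma(2-\gamma)\lambda^\gamma~.
\end{align*}
So $1-g\to1-\gamma$, and \eqref{eq:variance} gives $\Av_M[V_m]\to1-\gamma$. \qed

\subsection{Proof of Corollary~\ref{cor:global}}

Let $\dl=s$ almost everywhere, $n=\lfloor\sqrt m\rfloor$ and $k=\lceil\log m\rceil$. Let $\hat\eta'_\beta$ be the estimator built without the held-out examples. For fixed $\beta$, the difference $|\hat\eta_\beta(\bx)-\hat\eta'_\beta(\bx)|$ is at most twice the total normalized weight of those examples, which has mean $n/m$ by exchangeability. Hence
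\[
\E_{S,\bx}\max_{l\leq k}|\hat\eta_{\beta_l}(\bx)-\hat\eta'_{\beta_l}(\bx)|\leq2kn/m\to0~.
\]
By Hoeffding's inequality and a union bound, the largest deviation between the held-out and population square losses of the $\hat\eta'_{\beta_l}$, $l\leq k$, has mean $\Ocal(\sqrt{\log(2k)/n})\to0$. All predictions lie in $[-1,1]$, so these two estimates give $\Rcal_m(\tilde\beta)\leq\Rcal_m(\beta_l)+o(1)$ for each fixed $l$. If $\beta_l>s$, Theorem~\ref{thm:fixed}(b) and Fatou's lemma yield
\[
\limsup_{M\to\infty}\Av_M[\Rcal_m(\tilde\beta)]\leq1-s/\beta_l~.
\]
Letting $\beta_l\downarrow s$ through the rationals completes the proof. \qed

\end{document}
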